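# An optimality property of the lifted Barker sampler and its application to variable selection and mean-field models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted sampler on $\{0,1\}^n$ switches coordinates on until a proposal is rejected, then switches them off until the next rejection, and so on. It is never much worse than its Metropolis–Hastings counterpart, but existing proofs that it is much better rely on symmetry of the target. We prove large gains without symmetry. For variable selection with a beta-binomial prior and a factorized likelihood, the lifted sampler with Barker's proposal is optimal for every data set, up to a universal constant, among all samplers that change one coordinate at a time. Reversible samplers can need the square of its number of iterations. For weakly perturbed mean-field models, at any temperature and in any external field, we obtain a Peskun-type ordering with an improvement factor of up to $\sqrt n$. These gains depend on the proposal: among all sufficiently smooth balancing functions, only Barker's removes the critical slowing down of random-field Curie–Weiss models in general.

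**Keywords:** asymptotic variance; Bayesian variable selection; Ising model; locally-balanced proposals; non-reversible Markov chains.

## 1 Introduction

### 1.1 Lifted samplers: context and available guarantees

Suppose that we wish to estimate expectations under a positive distribution $\pi$ on $\{0,1\}^n$ by Markov chain Monte Carlo. Gagnon and Maire (2024a) study a generic non-reversible algorithm for this task. It combines the inclusion order on $\{0,1\}^n$, a direction variable and the locally-balanced proposals of Zanella (2020). In their experiments, which use the balancing function of Barker (1965), it can be far more efficient than the Metropolis–Hastings (MH) algorithm.

The available theory limits the possible loss. Write $\mathrm{var}(f,P)$ for the asymptotic variance of ergodic averages of $f$ under a kernel $P$. Gagnon and Maire (2024b) prove that
$$\mathrm{var}(f,P_{\rm lifted})\le 2\,\mathrm{var}(f,P_{\rm MH})+\mathrm{Var}_\pi(f).$$
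The factor can be brought close to 1 when the mass concentrates on a suitable set (Gagnon and Maire, 2024a). That paper leaves open the problem of proving a quantitative improvement.

### 1.2 Our contribution: optimality and a large improvement factor

We solve this problem for two families of targets whose coordinates are tied together by a global parameter.

1. For variable selection, we prove that the lifted Barker sampler attains the best efficiency available to any single-flip sampler. The result is non-asymptotic and holds for all data (Theorem 1).
2. For mean-field models with an additional interaction of strength $\varepsilon$, we replace the factor 2 above by a factor of order $\varepsilon^2+n^{-1/2}$. The additive term is then of the order of one sweep (Theorem 2).
3. We show that the conclusion of Theorem 2 fails for every other balancing function that is twice continuously differentiable away from 1 (Theorem 3).

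### 1.3 Variable selection: a motivating application

With a uniform prior on the inclusion probability, pure noise can produce a posterior model size whose mean and standard deviation are both of order $\sqrt n$. Every reversible single-flip sampler then needs order $n$ iterations per effective draw. The lifted Barker sampler needs order $\sqrt n$. We give an example of this kind in which the lifted sampler with the square-root balancing function still needs order $n$. The acceleration thus comes from the combination of lifting and the proposal.

### 1.4 Organization of the paper

Section 2 presents the sampler, two benchmarks and related work. Section 3 states the main results. Section 4 studies other balancing functions, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Lifted samplers for binary state-spaces

### 2.1 Algorithm

Write $|x|=\sum_i x_i$ and $M=|X|$, where $X\sim\pi$. Let $\mathbf N_+(x)$ and $\mathbf N_-(x)$ be the sets of states obtained from $x$ by switching one coordinate on and off, respectively. A *balancing function* is a continuous $g:(0,\infty)\to(0,\infty)$ with $g(t)=t\,g(1/t)$. Set
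$$c_\nu(x)=\sum_{y\in\mathbf N_\nu(x)}g\big(\pi(y)/\pi(x)\big),\qquad \nu\in\{-1,+1\}.$$

**Algorithm 1** (Gagnon and Maire, 2024a). From the state $(x,\nu)$:

1. Propose $y\in\mathbf N_\nu(x)$ with probability $g(\pi(y)/\pi(x))/c_\nu(x)$.
2. Move to $(y,\nu)$ with probability $1\wedge c_\nu(x)/c_{-\nu}(y)$. Otherwise, or if $\mathbf N_\nu(x)$ is empty, move to $(x,-\nu)$.

Its kernel $P_g$ leaves $\pi\otimes\mathcal U\{-1,+1\}$ invariant. We write $P_{\rm B}$ when $g$ is Barker's function $t/(1+t)$. Power and Goldman (2019) independently developed a continuous-time version.

### 2.2 Two benchmarks

All chains are started in stationarity, and test functions depend on $x$ only. Let $\hat f_t=t^{-1}\sum_{s<t}f(X_s)$. We use two measures of efficiency:
$$\tau(P)=\sup_f\frac{\mathrm{var}(f,P)}{\mathrm{Var}_\pi(f)},\qquad t_{\rm eff}=\min\Big\{t:\ \mathrm{Var}(\hat f_t)\le \tfrac12\mathrm{Var}_\pi(f)\text{ for all }f\Big\}.$$

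A *single-flip sampler* is any stationary process with marginal $\pi$ that changes at most one coordinate per iteration. It may have unlimited memory and complete knowledge of $\pi$. Define
$$\mathcal V=\sum_{i=1}^n\mathrm{Var}_\pi(X_i).$$
The following bounds are elementary.

**Proposition 1.** *Every single-flip sampler has $t_{\rm eff}\ge\max(1,3\mathcal V)$. Every $\pi$-reversible single-flip kernel $P$ has $\tau(P)\ge4\mathrm{Var}_\pi(M)-1$.*

### 2.3 Related work about acceleration by lifting

Diaconis, Holmes and Neal (2000) proved a square-root acceleration on a path. Chen, Lovász and Pak (1999) constructed nearly optimal lifts of arbitrary chains, by solving a flow problem on the whole state-space.

The closest results to ours concern exchangeable targets. For the Curie–Weiss model, Turitsyn, Chertkov and Vucelja (2011) observed an acceleration, and Bierkens and Roberts (2017) derived the scaling limit of the magnetisation. There the pair $(M,\nu)$ is itself a Markov chain. It is not in our setting, and our bounds cover all test functions.

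Ascolani and Zanella (2025) study a lifted sampler for mixture models. Eberle and Lörler (2026) bound relaxation times of lifted random walks and other non-reversible processes. Barboni, Grazzi and Zanella (2026) develop Hamiltonian dynamics on discrete spaces. For reversible informed samplers, Zhou et al. (2022) obtain dimension-free bounds under conditions that make the posterior concentrate. Theorem 1 requires no concentration.

## 3 The lifted Barker sampler and its analysis

We first explain why Barker's function is special. Suppose that, given a latent variable $H=h$, the coordinates are independent with means $p_i(h)=\sigma(h+\log\lambda_i)$, where $\sigma$ is the logistic function. Then
$$p_i'(h)=(1-p_i(h))\,p_i(h).$$
Increasing $h$ therefore amounts to switching on each inactive coordinate at rate $p_i(h)$, which is its Barker weight.

An upward run of the sampler thus approximately follows the conditional distributions as $h$ increases. This resembles a non-centred update of $H$ (Papaspiliopoulos, Roberts and Sköld, 2007), although the algorithm never sees $H$. With other weights, a run generally drifts away from these distributions and has to turn back.

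### 3.1 Optimality for variable selection

**Assumption 1.** For some $a,b\ge1$ and $\lambda_1,\dots,\lambda_n>0$,
$$\pi(x)\propto\prod_{i=1}^n\lambda_i^{x_i}\int_0^1\theta^{|x|+a-1}(1-\theta)^{n-|x|+b-1}\,d\theta .$$

This is the posterior under the beta-binomial prior (Scott and Berger, 2010) when the likelihood factorizes, with Bayes factors $\lambda_i$. Examples are the two-groups model of multiple testing, and spike-and-slab regression with an orthogonal design and known noise variance.

**Theorem 1 (Optimality for every data set).** *There is a universal constant $C$ such that, under Assumption 1, the sampler $P_{\rm B}$ satisfies*
$$\mathrm{Var}(\hat f_t)\le\frac{C(1+\mathcal V)}{t}\,\mathrm{Var}_\pi(f)\qquad\text{for all }f\text{ and }t\ge1 .$$
*In particular, $\tau(P_{\rm B})\le C(1+\mathcal V)$, and its $t_{\rm eff}$ is within a universal factor of the smallest value over all single-flip samplers.*

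The constant does not depend on $n$, $a$, $b$ or the Bayes factors. Since $\mathcal V\le\mathbb E[M]$, the bound is controlled by the posterior mean model size, however many variables are considered. The next result shows that the gain over reversible samplers can be quadratic. Recall that Bayes factors have mean 1 under the null hypothesis.

**Corollary 1.** *Let $a=b=1$, and let the $\lambda_i$ be independent and identically distributed, with mean 1 and finite positive variance. Then $\tau(P_{\rm B})=O_{\mathbb P}(\sqrt n)$. The infimum of $\tau(P)/n$ over reversible single-flip kernels is bounded away from zero in probability.*

### 3.2 A Peskun-type ordering for interacting coordinates

For $F:\{0,1\}^n\to\mathbb R$, let $\partial_iF(x)$ be the value of $F$ at $x_i=1$ minus its value at $x_i=0$, the other coordinates being fixed.

**Assumption 2.** For some $\beta>0$,
$$\pi(x)\propto\exp\Big\{\frac{\beta}{2n}(2|x|-n)^2+F(x)\Big\},$$
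where the matrix $(\partial_i\partial_jF(x))_{i,j}$ has operator norm at most $\varepsilon$ for every $x$.

The linear part of $F$, that is, the external field, is unrestricted.

**Theorem 2 (An ordering with a large improvement factor).** *There is a universal $\varepsilon_0\in(0,1]$ with the following property. Under Assumption 2 with $\varepsilon\le\varepsilon_0$, for every $\pi$-reversible single-flip kernel $P$ and every $f$,*
$$\mathrm{var}(f,P_{\rm B})\le C_\beta\big(\varepsilon^2+n^{-1/2}\big)\,\mathrm{var}(f,P)+C_\beta\,n\,\mathrm{Var}_\pi(f),$$
*where $C_\beta$ depends only on $\beta$.*

The theorem applies above, at and below the critical temperature. As an example, take the Ising model with coupling $\beta/d$ and any external field on a $d$-regular graph whose non-trivial eigenvalues are $O(\sqrt d)$. Then $\varepsilon=O(\beta/\sqrt d)$. For large $d$, lifting improves all asymptotic variances by a factor of order at least $\min(d,\sqrt n)$, until they reach the scale of one sweep.

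## 4 The choice of balancing function: two case studies

In a reversible sampler with bounded ratios $\pi(y)/\pi(x)$ between neighbours, changing $g$ changes the relaxation time by at most a constant factor. After lifting, it can change the order of magnitude.

**Theorem 3.**

*(i) In Assumption 1, let $a=b=1$ and let $n$ be even. Take half of the $\lambda_i$ equal to $1/2$ and half equal to $3/2$. For $g(t)=\sqrt t$ and all large $n$,*
$$\tau(P_{\rm B})\le C\sqrt n,\qquad \tau(P_g)\ge cn .$$

*(ii) Let $g$ be a balancing function that is $C^2$ on $(1,\infty)$ and is not a multiple of Barker's. There is a critical random-field Curie–Weiss model (Assumption 2 with $F$ linear), with four field values in fixed rational proportions, such that for all large admissible $n$,*
$$\tau(P_{\rm B})\le Cn,\qquad \tau(P_g)\ge cn^{3/2}.$$
*For this model, $\tau$ is also of order $n^{3/2}$ for the random-scan Gibbs sampler.*

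*The positive constants $c$ and $C$ do not depend on $n$.*

Part (ii) shows that Theorem 2 characterizes Barker's function within this class, even when $\varepsilon=0$.

## 5 Discussion

Our results support Barker's function as the default in Algorithm 1. By Corollary 1 of Gagnon and Maire (2024a), the upper bounds on asymptotic variances also hold for their variants with fewer reversals.

There are several limitations. We count iterations, each of which costs about as much as an iteration of locally-balanced MH. We do not analyse burn-in, and the constants are not optimized. Under Assumption 1 one could sample directly by first drawing $\theta$. The interest of Theorem 1 is that a generic algorithm is optimal without being given this structure.

Theorem 2 says nothing when $\varepsilon$ is large, as on a lattice near criticality, where simulations show little gain (Vucelja, 2016). It would be useful to extend Theorem 1 to correlated designs, and both theorems to several hyperparameters.

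## Appendix A: Proofs and useful lemmas

We write $\lesssim$ for an inequality up to a constant factor, which is universal unless stated otherwise. Norms and inner products are those of $L^2$ of the relevant stationary distribution.

An *edge* is a pair $e=(x,y)$ with $y\in\mathbf N_+(x)$. For an edge, put $\nabla_eu=u(y)-u(x)$ and
$$\kappa_e=\pi(x)g\big(\pi(y)/\pi(x)\big),\qquad c_e=c_+(x)\vee c_-(y),\qquad J_e=\kappa_e/c_e .$$
Algorithm 1 moves from $(x,+1)$ to $(y,+1)$ with probability $J_e/\pi(x)$, and from $(y,-1)$ to $(x,-1)$ with probability $J_e/\pi(y)$. Let $\rho_\nu(x)$ be its probability of reversing at $(x,\nu)$. Define
$$\mathcal E(u)=\frac12\sum_eJ_e(\nabla_eu)^2,\qquad Au(x)=\frac1{2\pi(x)}\sum_{e\ni x}J_e\nabla_eu .$$

### A.1 Three lemmas

The first lemma uses standard tools. These are resolvent estimates for additive functionals (Komorowski, Landim and Olla, 2012), the symmetry under $\nu\mapsto-\nu$ (Andrieu and Livingstone, 2021), and a Schur complement (compare Bernard et al., 2022).

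**Lemma 1.** *Let $\pi f=0$ and $\delta\ge0$. Let $U(x,\nu)=u(x)+\nu\psi(x)$ be the centred solution of $(\delta+I-P_g)U=f$, and put $V=\langle f,u\rangle$.*

*(a) If $\delta=0$, then $\mathrm{var}(f,P_g)=2V-\|f\|^2$. If $\delta=1/t$, then $\mathrm{Var}(\hat f_t)\le20V/t$.*

*(b) We have $\mathcal E(u)\le V$. For every edge function $\omega$ and every function $\zeta$ on $\{0,1\}^n$,*
$$\Big(\sum_eJ_e\omega_e\nabla_eu\Big)^2\le4V\Big\{\sum_eJ_e\sum_{z\in e}(\omega_e-\zeta(z))^2+\pi\big[(\delta+\rho_++\rho_-)\zeta^2\big]\Big\}.\tag{1}$$

*(c) If $\delta=0$ and $w$ vanishes outside $\{|x|\le k_0\}$, then*
$$\langle f,w\rangle^2\lesssim V\big\{\mathcal E(w)+(k_0+1)^2\|Aw\|^2\big\}.$$

*Proof.* The chain is irreducible, since it can run to an extreme state, reverse, and run to any state. Hence $U$ exists.

Let $Q_\nu$ be the substochastic matrix of accepted moves in direction $\nu$, so that $Q_-=Q_+^*$. Then $\mathcal E(u)=\langle u,Lu\rangle$, where
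$$L=I-\tfrac12(Q_++Q_-+\rho_++\rho_-),\qquad A=\tfrac12(Q_+-Q_-+\rho_+-\rho_-).$$
We have $P_gU(\cdot,\nu)=Q_\nu(u+\nu\psi)+\rho_\nu(u-\nu\psi)$. With $B=\delta+L+\rho_++\rho_-$, the even and odd parts of the equation for $U$ are
$$(\delta+L)u+A^*\psi=f,\qquad B\psi=Au .$$
It follows that $V=\delta\|u\|^2+\mathcal E(u)+\langle\psi,B\psi\rangle$.

(a) Let $Z_s=(X_s,\nu_s)$. Then $t\hat f_t$ is the sum of $\delta\sum_{s<t}U(Z_s)+U(Z_0)-U(Z_t)$ and a martingale whose increments have variance $\|U\|^2-\|P_gU\|^2$. This variance equals $2V-\|f\|^2$ when $\delta=0$, and is always at most $2V$. Also $\delta\|U\|^2\le V$. For $\delta=1/t$, we obtain $\|t\hat f_t\|\le(3+\sqrt2)\sqrt{tV}$.

(b) Let $\bar\zeta_e$ be the mean of $\zeta$ over the endpoints of $e$. Then
$$\sum_eJ_e\omega_e\nabla_eu=\langle B\psi,\zeta\rangle+\sum_eJ_e(\omega_e-\bar\zeta_e)\nabla_eu .$$
By Cauchy–Schwarz, the square of each term is at most $V$ times the expression in braces in (1).

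(c) Put $y_k=\|\psi\mathbf 1_{M=k}\|$, with $y_{-1}=y_{n+1}=0$. Then
$$V\ge\langle\psi,B\psi\rangle\ge\|\psi\|^2-\sum_{e=(x,y)}J_e\psi(x)\psi(y)\ge\sum_ky_k^2-\sum_ky_ky_{k+1}=\frac12\sum_k(y_k-y_{k-1})^2 .$$
Hence $y_k^2\le2(k+1)V$. Now use $\langle f,w\rangle=\langle u,Lw\rangle+\langle\psi,Aw\rangle$ and the fact that $Aw$ vanishes when $|x|>k_0+1$. ∎

For the second lemma, let $g$ be Barker's function, so that $\kappa_e=\pi(x)\pi(y)/(\pi(x)+\pi(y))$. Suppose that $(H,X)$ has joint density $\mu(h)\pi_h(x)$, with $X\sim\pi$ and $\pi_h(x)\propto e^{h|x|+F(x)}$. Conditioning on such a latent field is a classical device (see Bauerschmidt and Bodineau, 2019).

The conditional density of $H$ given $X=x$ depends only on $k=|x|$; we call it $\mu_k$. Define $\kappa_e^h$ as $\kappa_e$, with $\pi_h$ in place of $\pi$. The map $(s,t)\mapsto st/(s+t)$ is homogeneous and increasing in each argument. Thus, for an edge from size $k$ to size $k+1$,
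$$\mu(h)\kappa_e^h=\kappa_e\,\mu_e(h),\qquad\text{where }\ \mu_k\wedge\mu_{k+1}\le\mu_e\le\mu_k\vee\mu_{k+1}.\tag{2}$$

Put $G(h)=\pi_hu$ and $R_h(x)=\sum_i\pi_h(X_i=1\mid x_{-i})$. Conditioning on $X_{-i}$ for each $i$ gives $\pi_hR_h=\pi_hM$ and
$$G'(h)=\mathrm{Cov}_h(u,M)=\sum_e\kappa_e^h\nabla_eu+\mathrm{Cov}_h(u,R_h).\tag{3}$$
The last term vanishes when $\pi_h$ is a product measure.

We also need the following quantities:

- $\bar c=c_+\vee c_-$ and $D=c_+-c_-$;
- $\Delta(x)$, the maximum of $|c_\nu(x')-c_\nu(x)|$ over both directions $\nu$ and all neighbours $x'$ of $x$;
- $\eta_k=\int(\mu_{k+1}-\mu_k)^2/(\mu_k+\mu_{k+1})\le2$, and $\eta(x)=\eta_{|x|-1}\vee\eta_{|x|}$, with $\eta_{-1}=\eta_n=0$.

**Lemma 2.** *With $u$ and $V$ as in Lemma 1, every $\varphi\in L^2(\mu)$ satisfies*
$$\Big(\int\varphi(h)\sum_e\kappa_e^h\nabla_eu\;\mu(h)\,dh\Big)^2\lesssim V\,\mathbb E\big[\varphi(H)^2W(X)\big],$$
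*where $W=\Delta^2+(\bar c+\Delta)^2\eta+\bar c\,(|D|+\Delta)+\delta\bar c^{\,2}$.*

*Proof.* Apply (1) with $\omega_e=c_e\int\varphi\mu_e$ and $\zeta(x)=\bar c(x)\int\varphi\mu_{|x|}$. By (2), the left side is the desired one.

Put $\Phi_k=\int\varphi^2\mu_k$. Let $z$ be an endpoint of an edge $e$ from size $k$ to size $k+1$. Then $|c_e-\bar c(z)|\le\Delta(z)$, so (2) and Cauchy–Schwarz give
$$(\omega_e-\zeta(z))^2\lesssim c_e^2\eta_k(\Phi_k+\Phi_{k+1})+\Delta(z)^2\Phi_{|z|}.$$
Bound $c_e$ by $\bar c+\Delta$ at the lower endpoint in the term with $\Phi_k$, and at the upper endpoint in the term with $\Phi_{k+1}$. Since $\sum_{e\ni z}J_e\le2\pi(z)$, summing over edges produces the first two terms of $W$.

It remains to check that $\rho_\nu\bar c\le2(|D|+\Delta)$. This is immediate if $|D|\ge\bar c/2$. Otherwise $c_\nu\ge\bar c/2$, and each proposal is rejected with probability at most $(|D|+\Delta)/c_\nu$. ∎

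**Lemma 3.** *Let $\Pi$ be a product of Bernoulli$(p_i)$ distributions, and define the Barker weights $\kappa_e$ from $\Pi$. Put $v=\sum_ip_i(1-p_i)$ and $d(x)=\sum_i|x_i-p_i|$. For every function $u$,*
$$\mathrm{Var}_\Pi(u)\lesssim(1+v)\sum_{e=(x,y)}\frac{\kappa_e(\nabla_eu)^2}{1+d(x)} .$$

*Proof.* Relabel so that all $p_i\le1/2$, and assume that $\Pi u=0$. Let $r=\lceil32(1+v)\rceil$ and $\mathcal D=\sum_e\kappa_e(\nabla_eu)^2/(r+|y|)$. At either endpoint of an edge, $1+d\le r+|y|$. It therefore suffices to show that $\|u\|^2\lesssim r\mathcal D$.

For $|y|=j\ge1$, average $u(y)^2\le2(\nabla_eu)^2+2u(x)^2$ over the $j$ edges below $y$. Use $\kappa_e\ge\Pi(y)/2$ and $\sum_ip_i/(1-p_i)\le4v$, and sum over $j>r$. This gives
$$\Pi[u^2;\,M>r]\le8\mathcal D+(8v/r)\|u\|^2 .$$
Let $\chi=1\wedge(2-M/r)_+$. The Efron–Stein inequality gives
$$\mathrm{Var}_\Pi(\chi u)\le\sum_e\kappa_e(\nabla_e(\chi u))^2\le6r\mathcal D+4\|u\|^2/r .$$
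Hence $\|u\|^2\le(12r+16)\mathcal D+(8+16v)\|u\|^2/r$. The last term is at most $\|u\|^2/2$. ∎

### A.2 Proof of Proposition 1

At most $|s-s'|$ coordinates differ between $X_s$ and $X_{s'}$, so
$$\sum_i\mathrm{Cov}(X_{s,i},X_{s',i})\ge\mathcal V-|s-s'|/2 .$$
The variances of the time averages of the $n$ coordinates thus sum to at least $\mathcal V-t/6$. At $t=t_{\rm eff}$ they sum to at most $\mathcal V/2$.

For reversible $P$ and centred $f$, we have the standard formula
$$\mathrm{var}(f,P)+\|f\|^2=2\sup_w\frac{\langle f,w\rangle^2}{\langle w,(I-P)w\rangle}.\tag{4}$$
Take $f=w=M-\pi M$, for which the denominator is at most $1/2$. ∎

### A.3 Proof of Theorem 1

We combine a tail estimate with a local Poincaré inequality, in the spirit of Bakry et al. (2008). Both parts use the lifted structure, through (1).

**Preliminaries.** Let $H$ be the log-odds of $\theta$, and write $\theta=\sigma(h)$. Then $\pi_h$ is a product measure with means $p_i(h)=\sigma(h+\log\lambda_i)$, and
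$$\mu(h)\propto\theta^a(1-\theta)^b\prod_i(1-\theta+\theta\lambda_i).$$
With $N=n+a+b$, define the following functions of $h$:
$$m=\sum_ip_i,\qquad v=\sum_ip_i(1-p_i),\qquad \ell=N\theta(1-\theta),$$
$$s=\mu'/\mu=m+a-N\theta,\qquad I=\sum_i(p_i-\theta)^2+a(1-\theta)^2+b\theta^2\ge\tfrac12 .$$

The functions $\log v$ and $\log\ell$ are 1-Lipschitz. Since $p_i-\theta=(\lambda_i-1)\theta(1-p_i)$, the function $\log I$ is 2-Lipschitz. Moreover,
$$S(\theta):=\frac{s}{\theta(1-\theta)}=\sum_i\frac{\lambda_i-1}{1-\theta+\theta\lambda_i}+\frac a\theta-\frac b{1-\theta},\qquad S'(\theta)=-\frac{I}{\theta^2(1-\theta)^2}.\tag{5}$$

Hence $s$ has a unique zero $h_*$. We mark values at $h_*$ by a star, and put
$$T=1+v_* .$$
Expanding the squares and using $s_*=0$ gives $\ell_*=I_*+v_*$. Thus $\ell_*\ge T/2$ and $I_*/\ell_*\ge1/(2T)$. By (5), $(s/\ell)'=-I/\ell$. Integrating this with the Lipschitz bounds gives
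$$|s(h)|\le I_*e^{5|h-h_*|}\ \text{ for all }h,\qquad s(h)\ge\frac{\ell(h)}{41T}\ \text{ for }h\le h_*-1.\tag{6}$$

For $0\le k\le n-1$, let
$$t_k=\log\frac{k+a}{n-k-1+b},\qquad\theta_k=\sigma(t_k)=\frac{k+a}{N-1}.$$
Set $t_{-1}=t_0$, $t_n=t_{n-1}$ and $\bar t_k=(t_{k-1}+t_k)/2$. For $0\le k\le n-1$, direct calculation gives $\mu_{k+1}=e^{h-t_k}\mu_k$ and
$$\ell(t_k)\ge\tfrac12\min(k+1,n-k),\qquad 0\le t_k-t_{k-1}\le\min\{\log4,\,3/\ell(t_k)\}.\tag{7}$$
Since $\theta_*=(m_*+a)/N$, we also have $t_0-\log2\le h_*\le t_{n-1}+\log2$.

Between sizes $k$ and $k+1$, coordinate $j$ has Barker weight $p_j(t_k)$ upwards and $1-p_j(t_k)$ downwards. If $|x|=k$ and $y$ is obtained by switching on coordinate $i$, it follows that
$$c_+(x)-c_-(y)=m(t_k)-k-1+p_i(t_k)=s(t_k)+\theta_k+p_i(t_k)-1.\tag{8}$$
This is the key cancellation: up to a term in $[-1,1]$, the difference depends only on the model size.

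Let $f$ be centred, and take $u$ and $V$ from Lemma 1 with $\delta\le1/T$. We will prove that
$$\inf_{u_0\in\mathbb R}\|u-u_0\|^2\lesssim TV,\qquad T\lesssim1+\mathcal V.\tag{9}$$
Then $V=\langle f,u-u_0\rangle\lesssim\|f\|\sqrt{TV}$, so $V\lesssim T\|f\|^2$. Lemma 1(a) gives the theorem for $t\ge T$. For $t<T$, it follows from $\mathrm{Var}(\hat f_t)\le\|f\|^2$.

**Step 1: reversal probabilities in the lower tail.** Let $T_1=\lceil164T\rceil$, and suppose that $t_k\le h_*-13$. We claim that:

- (A) $\rho_+\le1/(8(k+1))$ at size $k$;
- (B) if $k+1>T_1$, then $\rho_+=0$ at size $k$ and $\rho_-\ge1/(2T_1)$ at size $k+1$.

Suppose first that $\ell(t_k)\ge82T$. By (6), $s=s(t_k)\ge2$. By (8), $c_+(x)-c_-(y)\ge s/2$, so upward proposals are always accepted. By (6)–(8),
$$c_+(x)\le\min(k+1,n-k)+s+1\le2\ell(t_k)+s+1\le84Ts .$$
Each downward proposal is thus rejected with probability at least $1/(168T)$. Both claims follow.

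Suppose next that $\ell(t_k)<82T\le164\ell_*$. Then
$$(\theta_k/\theta_*)^2=e^{t_k-h_*}\,\ell(t_k)/\ell_*\le32^{-2}.$$
In particular $\theta_k\le1/2$, so $k+1\le2\ell(t_k)\le T_1$, and only (A) needs proof.

By (5) and $a\ge1$, the function $S_1(\theta)=S(\theta)-1/\theta$ is a sum of non-increasing terms. Also $S_1(\theta_*)=-1/\theta_*$. By (8),
$$c_-(y)-c_+(x)\le-\theta_k(1-\theta_k)S_1(\theta_k)\le\theta_k/\theta_*\le1/32 .$$
If all $p_j(t_k)\le3/4$, then $c_-(y)\ge(k+1)/4$, which gives (A).

Otherwise, some $p_j(t_k)>3/4$. The $j$-th term of $S_1$ equals $(p_j-\theta)/(\theta(1-\theta))$. It is at least $1/(2\theta_k)$ at $\theta_k$ and at most $1/\theta_*$ at $\theta_*$. Thus $S_1(\theta_k)\ge1/(2\theta_k)-2/\theta_*>0$, and $\rho_+=0$.

**Step 2: reduction to the central sizes.** Let $\mathcal C=\{k:|\bar t_k-h_*|\le15\}$. We show that, for any constant $u_0$ and $w=u-u_0$,
$$\|w\|^2\lesssim\pi[w^2;\,M\in\mathcal C]+TV.\tag{10}$$

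Put $\xi_{-1}=\xi_n=0$, and for $0\le k\le n-1$ put
$$\xi_k=\Big(1\wedge\frac{k+1}{2T_1}\Big)\Big(1\wedge(h_*-13-t_k)_+\Big).$$
The second factor changes from $k-1$ to $k$ only when $k\in\mathcal C$, and there $\ell(t_k)\gtrsim T$. So (7) gives $|\xi_k-\xi_{k-1}|\lesssim1/T$ for all $k$. By (A), $\xi_M\rho_+\le1/(16T_1)$ everywhere.

Let $Y=\pi[w^2\xi_{M-1}\rho_-]$. Summation by parts gives
$$-\sum_{e=(x,y)}J_e\,\xi_{|x|}\nabla_e(w^2)=\pi\big[w^2(\xi_M-\xi_{M-1}-\xi_M\rho_+)\big]+Y .$$
Apply (1) with $\omega_e=\xi_{|x|}(w(x)+w(y))/2$ and $\zeta=(\xi_{M-1}\wedge\xi_M)w$. The expression in braces is $\lesssim V+\|w\|^2/T+Y$. For any $\epsilon>0$, Young's inequality then gives
$$\pi\Big[w^2\big(\xi_M-\xi_{M-1}-\xi_M\rho_++\tfrac12\xi_{M-1}\rho_-\big)\Big]\le C_\epsilon V+\epsilon\|w\|^2/T .$$

We now bound the coefficient of $w^2$ at size $k$.

- If $\bar t_k<h_*-15$ and $k<2T_1$, it is at least $1/(2T_1)-1/(16T_1)$.
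- If $\bar t_k<h_*-15$ and $k\ge2T_1$, it is at least $1/(4T_1)$, by (B).
- If $k\in\mathcal C$, it is at least $-C/T$.
- If $\bar t_k>h_*+15$, it is zero.

Therefore
$$\pi[w^2;\,\bar t_M<h_*-15]\lesssim\pi[w^2;\,M\in\mathcal C]+C_\epsilon TV+\epsilon\|w\|^2 .$$
Exchanging zeros and ones preserves the class of models, the value of $T$ and the central states. It therefore gives the same bound for the upper tail. Adding the two bounds and taking $\epsilon$ small proves (10).

The argument also applies to $w\equiv1$ and $V=0$, and shows that $\pi(M\in\mathcal C)\gtrsim1$.

Given $M=k$, the variable $e^H$ is a ratio of independent gamma variables with shapes $k+a\ge1$ and $n-k+b\ge1$. The laws of $H-\bar t_k$ are thus tight, uniformly in all parameters. Fix a universal $K$ such that $\mathcal I=[h_*-K,h_*+K]$ satisfies
$$\mathbb P(H\in\mathcal I\mid M=k)\ge\tfrac12\qquad\text{for }k\in\mathcal C.\tag{11}$$
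Then $\mathcal V\ge\mathbb E[v(H)]\gtrsim v_*$, which is the second part of (9).

**Step 3: fluctuations given $H$.** Let $d_h(x)=\sum_i|x_i-p_i(h)|$. Its logarithm is 1-Lipschitz in $h$. For an edge $e=(x,y)$ with $|x|=k$, we have $c_e\le1+d_{t_k}(x)$. Lemma 3 and (2) give
$$\int_{\mathcal I}\mathrm{Var}_h(u)\,\mu\,dh\lesssim T\sum_eJ_e(\nabla_eu)^2\int_{\mathcal I}e^{|h-t_k|}(\mu_k+\mu_{k+1})\,dh .$$

The last integral is bounded. Indeed,
$$\int e^{h-t_k}\mu_k=\int e^{t_k-h}\mu_{k+1}=1 .$$
For $k\ge1$, we have $\int e^{t_k-h}\mu_k=e^{t_k-t_{k-1}}\le4$. For $k=0$, we have $e^{t_0-h}\lesssim1$ on $\mathcal I$. The remaining integral, of $e^{h-t_k}\mu_{k+1}$, is handled symmetrically. Hence
$$\int_{\mathcal I}\mathrm{Var}_h(u)\,\mu\,dh\lesssim TV.\tag{12}$$

**Step 4: fluctuations of $G(H)$.** We claim that
$$\int_{\mathcal I}(G')^2\mu\,dh\lesssim I_*TV.\tag{13}$$
If $I_*\ge T$, this follows from (12), because $(G')^2\le v(h)\mathrm{Var}_h(u)$ by (3).

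Suppose that $I_*<T$, so that $\ell_*\le2T$. We estimate the function $W$ of Lemma 2 at a state $x$ of size $k$. Put $n_k=1+\min(k,n-k)$.

- Since $c_-\le k$ and $c_+\le n-k$, we have $\bar c\le n_k+|D|$.
- By (7), flipping a coordinate multiplies the weight of each other coordinate by $1+O(1/n_k)$. Hence $\Delta\lesssim1+\bar c/n_k\lesssim1+|D|$.
- For $j\le n-2$, we have $\eta_j\le\int\mu_{j+1}^2/\mu_j-1=e^{t_{j+1}-t_j}-1$. Together with $\eta_j\le2$, this gives $\eta\lesssim1/n_k$.

Therefore
$$W\lesssim(n_k+|D|)(1+|D|)+(n_k+|D|)^2/T .$$
Next,
$$D(x)=\sum_{i:\,x_i=0}p_i(t_k)+\sum_{i:\,x_i=1}p_i(t_{k-1})-k$$
lies between $m(t_{k-1})-k$ and $m(t_k)-k$. Thus $|D|\le1+|s(t_{k-1})|+|s(t_k)|$.

Put $Z=e^{|\bar t_M-h_*|}$. By (6) and (7), $|D|\lesssim I_*Z^5$ and $n_M\lesssim TZ$. It follows that
$$W\lesssim TI_*Z^{10}.$$

We check that $\mathbb E[Z^{10}\mid H=h]\lesssim1$ on $\mathcal I$. Up to bounded factors, $e^{\bar t_M}$ equals $(M+a)/(n-M+b)$. Also
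$$e^{h_*}=\frac{m_*+a}{n-m_*+b}\asymp\frac{m(h)+a}{n-m(h)+b}\qquad\text{for }h\in\mathcal I .$$
Under $\pi_h$, the variable $M$ is a sum of independent Bernoulli variables. Since $a\ge1$, Chernoff's inequalities show that $(M+a)/(m(h)+a)$ has moments of orders $\pm20$ bounded by a universal constant. The same holds for $(n-M+b)/(n-m(h)+b)$. Cauchy–Schwarz gives the required bound.

Now apply Lemma 2 with $\varphi=G'\mathbf 1_{\mathcal I}$, and use (3). This gives
$$\Big(\int_{\mathcal I}(G')^2\mu\,dh\Big)^2\lesssim V\,TI_*\int_{\mathcal I}(G')^2\mu\,dh,$$
which proves (13).

**Conclusion.** By (5), on $\mathcal I$ we have
$$-\frac{d^2\log\mu}{d\theta^2}\gtrsim\frac{I_*}{\theta_*^2(1-\theta_*)^2},\qquad\frac{d\theta}{dh}\asymp\theta_*(1-\theta_*).$$
A density on an interval whose negative logarithm has second derivative at least $q$ has Poincaré constant at most $1/q$. Changing variables, we find a constant $u_0$ such that
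$$\int_{\mathcal I}(G-u_0)^2\mu\,dh\lesssim I_*^{-1}\int_{\mathcal I}(G')^2\mu\,dh\lesssim TV .$$
With (12), this yields $\mathbb E[(u(X)-u_0)^2;\,H\in\mathcal I]\lesssim TV$. Equations (11) and (10) then give the first part of (9). ∎

### A.4 Proof of Corollary 1

Let $\varsigma^2=\mathrm{Var}(\lambda_1)$ and $Z_n=n^{-1/2}\sum_i(\lambda_i-1)=O_{\mathbb P}(1)$. Since $\max_i\lambda_i=o_{\mathbb P}(\sqrt n)$, the unnormalized log posterior density of $y=\sqrt n\,\theta$ is
$$\sum_i\log\big(1+y(\lambda_i-1)/\sqrt n\big)=yZ_n-\varsigma^2y^2/2+o_{\mathbb P}(1),$$
uniformly on compact sets. It is concave, which controls the tails. The posterior mean of $y$ is therefore $O_{\mathbb P}(1)$, and its posterior variance is bounded away from zero in probability.

We have $\mathbb E[\theta\mid M]=(M+1)/(n+2)$ and $\mathrm{Var}(\theta\mid M)\le\mathbb E[\theta\mid M]/(n+3)$. Hence
$$\mathcal V\le\mathbb E[M]\le(n+2)\,\mathbb E[\theta],\qquad\mathrm{Var}_\pi(M)\ge(n+2)^2\Big(\mathrm{Var}(\theta)-\frac{\mathbb E[\theta]}{n+3}\Big).$$
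Apply Theorem 1 and Proposition 1. ∎

### A.5 Proof of Theorem 2

Constants may now depend on $\beta$. Put $\gamma=4\beta/n$, and let $H$ given $M=k$ have distribution $\mathcal N(\gamma(k-n/2),\gamma)$. Then $\pi_h(x)\propto e^{h|x|+F(x)}$.

We use the following theorem of Anari et al. (2024); the quadratic case is due to Eldan, Koehler and Zeitouni (2022). There are universal constants $\varepsilon_0$ and $C$ such that, if the discrete Hessian of a log-density on the hypercube has operator norm at most $\varepsilon_0$ everywhere, then the random-scan Gibbs sampler has spectral gap at least $1/(Cn)$. In our notation, for all $h$ and $w$,
$$\mathrm{Var}_h(w)\lesssim\sum_e\kappa_e^h(\nabla_ew)^2.\tag{14}$$
In particular, $\mathrm{Var}_h(M)\lesssim n$.

We have $R_h(x)=\sum_i\sigma(h+\partial_iF(x))$. By Taylor's formula, flipping coordinate $j$ changes $R_h$ by
$$\pm\sum_i\sigma'(h+\partial_iF(x))\,\partial_i\partial_jF(x)+O(\varepsilon^2).$$
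The sum over $j$ of the squares of these changes is $\lesssim n\varepsilon^2$. So (14) gives $\mathrm{Var}_h(R_h)\lesssim n\varepsilon^2$.

**Upper bound for the lifted sampler.** Let $f$ be centred, and take $u$ and $V$ from Lemma 1 with $\delta=0$. By (14), (2) and $c_e\le n$,
$$\mathbb E[\mathrm{Var}_H(u)]\lesssim nV .$$
Put $\tilde f(h)=\pi_hf$ and $\varphi(h)=\mu(h)^{-1}\int_h^\infty\tilde f\mu$. Since $\mu$ is a finite Gaussian mixture, $\varphi$ and $\varphi'$ are bounded, which justifies the integrations by parts below. We have
$$V=\mathbb E\big[f(X)(u(X)-G(H))\big]+\mathbb E[\varphi(H)G'(H)].$$
Equation (3), Lemma 2 and Cauchy–Schwarz now give
$$V\lesssim n\|f\|^2+n^2\varepsilon^2\|\varphi\|^2+\mathbb E[\varphi(H)^2W(X)].\tag{15}$$

Here $\bar c\le n$, $\Delta\lesssim1+\varepsilon\sqrt n$ and $\eta\le e^\gamma-1\lesssim1/n$. Hence $W\lesssim n^{3/2}+n|D|$.

Let $s=\mu'/\mu=\pi_hM-n/2-h/\gamma$. Since $D(x)=\sum_i\pi(X_i=1\mid x_{-i})-|x|$ and $\sigma$ is $\frac14$-Lipschitz,
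$$|D-(R_h-M)|\le\beta\big(|M-\pi_hM+s(h)|+\tfrac12\big).$$
The variance bounds for $M$ and $R_h$ then give $\pi_h|D|\lesssim\sqrt n+|s(h)|$.

We have $\varphi'+s\varphi=-\tilde f$ and $s'\le\mathrm{Var}_h(M)\lesssim n$. Integration by parts gives
$$\|\tilde f\|^2=\|\varphi'\|^2-\int s'\varphi^2\mu\,dh .$$
Thus $\|s\varphi\|\le\|\tilde f\|+\|\varphi'\|\lesssim\|f\|+\sqrt n\,\|\varphi\|$. Substituting in (15) yields
$$V\lesssim n\|f\|^2+(\varepsilon^2+n^{-1/2})\,n^2\|\varphi\|^2.\tag{16}$$

**Lower bound for a reversible sampler.** Let $\Gamma'=\varphi$. Put $w_k=\int\Gamma\mu_k$ and $w(x)=w_{|x|}$. Then
$$\langle f,w\rangle=\mathbb E[\tilde f(H)\Gamma(H)]=\|\varphi\|^2 .$$
By Cauchy–Schwarz and the Gaussian Poincaré inequality,
$$(w_{k+1}-w_k)^2\le\mathrm{Var}_{\mu_k}(\Gamma)\,\mathrm{Var}_{\mu_k}(\mu_{k+1}/\mu_k)\le\gamma(e^\gamma-1)\int\varphi^2\mu_k .$$
Under $P$, the stationary probability of a move from size $k$ to size $k+1$ is at most $\pi(M=k)$. Hence $\langle w,(I-P)w\rangle\lesssim n^{-2}\|\varphi\|^2$. By (4),
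$$n^2\|\varphi\|^2\lesssim\mathrm{var}(f,P)+\|f\|^2 .$$
Combine this with (16) and Lemma 1(a). ∎

### A.6 Proof of Theorem 3

Constants may now depend on the model and on $g$. Both lower bounds come from a function that is nearly conserved by the directed part of the motion.

**A common construction.** The coordinates will fall into finitely many groups, with a common Bayes factor or field in each group. Let $M_j$ count the active coordinates in group $j$, and put $z=(M_j/N)_j$, where $N$ now denotes a scale tending to infinity. In each model we will find a smooth embedded curve $\mathcal K$ and a point $z^*\in\mathcal K$ with three properties.

1. Near $z^*$, the total weight of the moves of group $j$ in direction $\nu$ is $C_n(b_j^\nu(z)+O(1/N))$. The factor $C_n$ is common to all groups and directions, and the functions $b_j^\nu$ are positive and $C^2$.
2. The vector $b=b^++b^-$ is not tangent to $\mathcal K$ at $z^*$.
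3. Every compact set disjoint from the closure of $\mathcal K$ contains $z$ with probability $O(e^{-cN})$.

By the flow-box theorem, there are $C^2$ coordinates $(y_0,y')$ centred at $z^*$ in which $b=\partial/\partial y_0$. By property 2, $|y_0|\le C_0|y'|$ on $\mathcal K$ near $z^*$, for some $C_0>0$.

For small $r$, define $\Psi=\Psi_0(y_0)\Psi_1(y')$ from smooth functions chosen as follows. The function $\Psi_1$ is supported in $\{|y'|\le r\}$ and has non-zero derivative along $\mathcal K$ at $z^*$. The function $\Psi_0$ equals 1 for $|y_0|\le2C_0r$ and vanishes for $|y_0|\ge3C_0r$. Then $b\cdot\nabla\Psi$ has compact support disjoint from the closure of $\mathcal K$.

Set $w=N\Psi(z)$. On an edge in group $j$, we have $\nabla_ew=\partial\Psi/\partial z_j+O(1/N)$. Hence $\mathcal E(w)\lesssim1$. By property 1, near the support of $\Psi$,
$$Aw=\frac{b\cdot\nabla\Psi}{2\max\big(\sum_jb_j^+,\sum_jb_j^-\big)}+O(1/N),$$
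and $Aw$ vanishes elsewhere. Property 3 gives $\|Aw\|\lesssim1/N$.

Apply Lemma 1(c) with $f=w-\pi w$ and $k_0=O(N)$. We obtain $V\gtrsim\mathrm{Var}_\pi(w)^2$, and hence
$$\tau(P_g)\ge c\,\mathrm{Var}_\pi(w)-1.\tag{17}$$

**Part (i).** The posterior density of $\theta$ is proportional to $(1-\theta^2/4)^{n/2}$. Thus $\sqrt n\,\theta$ converges in law and in mean to a half-normal variable $Y$. As in Corollary 1, $\mathcal V\lesssim\sqrt n$, and Theorem 1 gives the upper bound.

Take $N=\sqrt n$, $\lambda=(1/2,3/2)$, $z^*=\lambda/2$ and $\mathcal K=\{y\lambda/2:y\ge0\}$. Write $|z|=z_1+z_2$. The odds of adding a coordinate of group $j$ at size $k$ are $\lambda_j(k+1)/(n-k)$. So property 1 holds with $C_n=N^{3/2}$ and
$$b_j^+(z)=\tfrac12\sqrt{\lambda_j|z|},\qquad b_j^-(z)=z_j/\sqrt{\lambda_j|z|}.$$
We have $b_j(z^*)=\sqrt{\lambda_j}$, which gives property 2.

Given $\theta$, the $M_j$ are binomial, and $z_j$ has mean $N\theta\lambda_j/(2(1-\theta+\theta\lambda_j))$. Chernoff's inequalities give property 3, and $z$ converges in law to $Y\lambda/2$. Since $\Psi$ is not constant on $\mathcal K$, we get $\mathrm{Var}_\pi(w)\gtrsim N^2=n$. Now use (17).

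**Part (ii).** The function $\tilde g(t)=g(t)(1+t)/t$ is continuous, non-constant and invariant under $t\mapsto1/t$. Choose $\alpha>0$ with $\tilde g(e^\alpha)\ne\tilde g(e)$.

Take $F(x)=\sum_j\alpha_jM_j$, with four groups of proportions $q_j$. The fields $\alpha_j=\pm1$ each have proportion $(1-\epsilon)/2$, and the fields $\alpha_j=\pm\alpha$ each have proportion $\epsilon/2$. The function
$$\sigma'(h+1)+\sigma'(h-1)=\frac{1+\cosh h\cosh1}{(\cosh h+\cosh1)^2}$$
has a unique, non-degenerate maximum at 0, because $\cosh1<2$. For a small rational $\epsilon>0$, the same is true of the even function $\chi(h)=\sum_jq_j\sigma'(h+\alpha_j)$. Set $\beta=1/(4\chi(0))$.

With $H$ as in Section A.5, the density $\mu$ is even and
$$(\log\mu)''=n(\chi(h)-\chi(0))\le0 .$$
By Laplace's method, $n^{1/4}H$ converges in law and in moments to a variable with density proportional to $e^{-cy^4}$. In particular, $\mathrm{Var}(H)\asymp n^{-1/2}$. Since $\mathrm{Var}(H)=\gamma^2\mathrm{Var}_\pi(M)+\gamma$, we have $\mathrm{Var}_\pi(M)\asymp n^{3/2}$.

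A log-concave distribution on $\mathbb R$ has Poincaré constant at most 12 times its variance (Bobkov, 1999). For any $u$, we have $(G')^2\le(n/4)\mathrm{Var}_h(u)$. The Efron–Stein inequality and (2) therefore give
$$\mathrm{Var}_\pi(u)=\mathbb E[\mathrm{Var}_H(u)]+\mathrm{Var}(G(H))\lesssim\sqrt n\sum_e\kappa_e(\nabla_eu)^2 .$$
The random-scan Gibbs sampler has Dirichlet form $n^{-1}\sum_e\kappa_e(\nabla_eu)^2$. So its $\tau$ is $O(n^{3/2})$, and Proposition 1 gives the matching lower bound. Theorem 2 with $\varepsilon=0$ now gives $\tau(P_{\rm B})\lesssim n$.

For $P_g$, take $N=n$. Let $\mathcal K$ be the curve $z_j(h)=q_j\sigma(h+\alpha_j)$, with $z^*=z(0)$. Put $o_j(z)=\exp\{\alpha_j+4\beta(\sum_lz_l-\frac12)\}$. Since $o_j(z^*)\ne1$, property 1 holds with $C_n=n$ and
$$b_j^+(z)=(q_j-z_j)\,g(o_j(z)),\qquad b_j^-(z)=z_j\,g(1/o_j(z)).$$
At $z^*$ we have $b_j=2\tilde g(e^{\alpha_j})\,z_j'(0)$. This gives property 2, by the choice of $\alpha$. Property 3 follows from Hoeffding's inequality, conditionally on $H$.

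Finally, $z=z(H)+O_{\mathbb P}(n^{-1/2})$. For some constant $c_1\ne0$, it follows that
$$n^{-3/4}\big(w-n\Psi(z^*)\big)=c_1n^{1/4}H+o_{\mathbb P}(1).$$
The limit is non-degenerate, so $\mathrm{Var}_\pi(w)\gtrsim n^{3/2}$. Equation (17) completes the proof. ∎
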